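# Ansatz-free Hamiltonian learning beyond sparsity: optimal evolution time with single-qubit control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown Hamiltonian with $M$ Pauli terms can be learned at the Heisenberg limit without any ansatz, but the known costs grow polynomially with $M$. We replace $M$ by a parameter $d\le M$: the degeneracy of the overlap graph of the terms, with a correction for terms below the target precision $\epsilon$. Our protocol learns every coefficient to error $\epsilon$ in total evolution time $\widetilde O(d/\epsilon)$. The terms are unknown, may have any weight, and may be arbitrarily many. Only forward evolution, product states, and single-qubit pulses and measurements are used. For a lattice model with a few extra interactions of arbitrary form, all above the precision, the time falls from $\widetilde O(n/\epsilon)$ to $\mathrm{polylog}(n)/\epsilon$. We also prove that every protocol with single-qubit control needs time $\Omega(d/\epsilon)$, even with adaptivity, entangled inputs and entangled measurements.

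## I. Introduction

A quantum device is usually built to realize a simple local model. The interactions that matter most for verifying it are the unintended ones, whose form is not known in advance. This motivates learning a general $n$-qubit Hamiltonian

$$H=\sum_{P\ne I}\mu_PP,\qquad |\mu_P|\le1,$$

from the black-box evolution $e^{-iHt}$, without being told which Pauli strings occur.

For local interactions, the cost barely depends on the size of the system. Huang, Tong, Fang and Su [1] learn known terms of constant weight and degree in time $O(\log n/\epsilon)$. Bakshi, Liu, Moitra and Tang [2] allow the terms to be unknown, still with constant weight.

Hu et al. [3] removed the restriction on weight. They learn any Hamiltonian with $M$ terms from forward evolution in time $\widetilde O(M^2/\epsilon)$, or $\widetilde O(M^3/\epsilon)$ without ancillas, using a quantum computer to cancel learned terms. Zhao [4] had obtained $\widetilde O(M/\epsilon)$ with time reversal. Sinha and Tong [5] and Abbas et al. [6] then reached $\widetilde O(M/\epsilon)$ with forward evolution, the latter without ancillas. More recent work relaxes the control requirements [7–9].

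These two lines of work leave a large gap. If one unknown $n$-qubit term is added to a spin chain, the local results no longer apply, and the ansatz-free results charge for every term of the chain. Must the absence of an ansatz cost polynomial time in the system size here?

We show that it need not. The cost is controlled by the degeneracy of the graph in which two terms are adjacent when they share a qubit. Adding an arbitrary term raises the degeneracy by at most one, even if that term overlaps all the others. Our bound is never worse than those of [3, 5, 6], up to logarithms, and can be exponentially smaller. It is optimal, up to logarithms, for single-qubit control.

We build on three earlier ideas: Hamiltonian reshaping and parallel estimation [1], the weighting of weak terms by $\mu_P^2/\epsilon^2$ [2], and the isolation of a term by a random Pauli subgroup [6], which follows Valiant and Vazirani [10]. Pauli hashing also appears in [11], and suppression of known terms by random codes in [12]. The new ingredient is a small random pulse group that removes all learned terms while retaining each unknown term, of any weight, with probability $\Omega(1/d)$.

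## II. The learning protocol

A *term* is a string $P$ with $\mu_P\neq0$. It is *large* if $|\mu_P|>\epsilon$ and *small* otherwise. Two strings *overlap* if their supports intersect.

**Definition.** The *degeneracy* $d_\epsilon(H)$ is the least positive integer $d$ such that:

- **(D1)** Every nonempty set $\mathcal U$ of large terms has a member that overlaps at most $d$ members of $\mathcal U$, itself included.
- **(D2)** If $\Omega$ is a single qubit or the support of a large term, the small terms $Q$ whose supports meet $\Omega$ satisfy $\sum_Q\mu_Q^2\le d\epsilon^2$.

A Hamiltonian with $M$ terms always has $d_\epsilon(H)\le M$. We write $T$ for the evolution time summed over all experiments.

**Result 1** (informal version of Theorem 1). *Every Hamiltonian with $d_\epsilon(H)\le d$ can be learned to $\ell_\infty$ error $\epsilon$, with probability $1-\delta$, in time*

$$T=O\!\left(d\log^3(nd/\delta)/\epsilon\right).$$

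*The protocol uses no ancillas or entangling gates and has polynomial-time post-processing. It tolerates a constant amount of state-preparation-and-measurement (SPAM) error.*

For a subgroup $G$ of Pauli strings, let $H_G=\sum_{P\in G}\mu_PP$. A *run of $H_G$* prepares a uniformly random element of a product basis, evolves under $H_G$ by reshaping, and measures in a product basis. Throughout, $\zeta=10^{-3}$, and $B$ is the least power of two with $B\ge4000d/\zeta^2$. We have not optimized the constants. The integer $k$ bounds the weight of the large terms. It affects only the noise tolerance, and $k=n$ is always allowed.

### A. Structure-learning algorithm

Let $\mathcal K$ be the list of terms learned so far. We draw a subgroup $G$ that avoids $\mathcal K$ and contains any other string with probability about $1/B$. Suppose a term $P$ survives and its neighbors do not. Then its support evolves on its own, and the qubits flipped by $P$ flip together. We read all such terms from these correlations at once.

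> **Algorithm 1: structure learning $\mathcal A^{I}$**
>
> 1. Draw $G$ from $\mathcal K$ as in Lemma 3.
> 2. For each $a\in\{X,Y,Z\}$, perform $\Theta(\log n)$ runs of $H_G$, each with a fresh uniform time $t\in[0,1/\epsilon]$. Prepare and measure every qubit in basis $a$, and record which qubits flip.
> 3. Let $F_a(i)$ be the set of qubits whose record in basis $a$ differs from that of qubit $i$ in at most $1/20$ of the runs.
> 4. For each $i$, let $c$ be the basis in which $i$ flips least often, and let $a,b$ be the other two. Define the string $C^{(i)}$ to be $c$ on $F_a(i)\cap F_b(i)$, $b$ on $F_a(i)\setminus F_b(i)$, $a$ on $F_b(i)\setminus F_a(i)$, and $I$ elsewhere.
> 5. Return those strings $C=C^{(i)}$ that lie in $G$, have weight at most $k$, and satisfy $C^{(j)}=C$ for every $j\in\operatorname{supp}C$.

The last condition forces distinct returned strings, the *candidates*, to have disjoint supports.

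### B. Coefficient-learning algorithm

Because the candidates are disjoint, robust frequency estimation [13] can be applied to all of them in parallel. Let $i(C)$ be the first qubit in the support of $C$. Let $\sigma_C$ be a Pauli operator on that qubit that anticommutes with $C$.

> **Algorithm 2: coefficient learning $\mathcal A^{II}$**
>
> 1. Let $G'$ be generated by the candidates. Set $L=\lceil\log_2(3/\epsilon)\rceil$ and every $\hat\mu_C=0$.
> 2. For $l=0,\dots,L$:
>    - Perform two batches of $18(L-l+9)$ runs of $H_{G'}$ with $t=2^{l-1}$, measuring every $\sigma_C$. On $\operatorname{supp}C$, the input basis diagonalizes $\sigma_C$ in the first batch and $iC\sigma_C$ in the second. Elsewhere use the $Z$ basis.
>    - For each $C$ and each batch, average the input eigenvalue times the outcome. Call the two averages $x$ and $y$.
>    - Replace $\hat\mu_C$ by the nearest solution $u$ of $2^lu\equiv\arg(x+iy)\pmod{2\pi}$.
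> 3. Report every pair $(C,\hat\mu_C)$.

### C. Hierarchical learning

The hierarchy in [3] orders terms by magnitude. Ours orders them by their number of unlearned neighbors. By (D1), at least half of the unlearned large terms have only $O(d)$ unlearned large neighbors. We learn those and exclude them from all later subgroups, which exposes the next layer.

> **Algorithm 3: the full protocol**
>
> Set $\mathcal K=\emptyset$ and $v=\Theta(\log(nd/\delta))$. Repeat for $\lfloor\log_2(nd)\rfloor+1$ rounds:
>
> 1. Perform $16Bv$ independent *trials*, each consisting of $\mathcal A^I$ followed by $\mathcal A^{II}$.
> 2. For each string reported at least $2v$ times, take the median of its reported values. If the median exceeds $3\epsilon/4$ in modulus, add the string to $\mathcal K$ with this estimate.
> 3. Abort if more than $5d$ members of $\mathcal K$ act on one qubit.
>
> Output the stored estimates, and zero for all other strings.

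### D. Total time complexity analysis

A trial takes time $O(\log n/\epsilon)$. Each round has $O(d\log(nd/\delta))$ trials, and there are $O(\log(nd))$ rounds. The product is the bound in Result 1. It contains no factor of $\log(1/\epsilon)$.

## III. Applications

In the first two examples all terms are large. In that case the protocol does not need to be told $d$, by Theorem 1(b).

*Lattices with arbitrary defects.* Take $\Theta(n)$ terms that each overlap $O(1)$ others, on an unknown geometry, and add $g$ arbitrary Pauli terms. Then $d\le g+O(1)$, so $T=\widetilde O((g+1)/\epsilon)$. The bounds of [5, 6] give $\widetilde O((n+g)/\epsilon)$. The first benchmark of [3], an XY chain with cross-talk and a many-body term, has this form.

*Interactions at every scale.* Place one term on each dyadic interval of an unknown ordering of the qubits. In any set of these terms, one of least weight overlaps only terms whose intervals contain its own. Hence $d\le\log_2n+1$ and $T=\mathrm{polylog}(n)/\epsilon$, although $M=2n-1$ and the weights range up to $n$.

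*Long-range interactions.* Two-body couplings decaying as $r^{-\alpha}$ on a $\nu$-dimensional lattice, with $2\alpha>\nu$, have $d=O(\epsilon^{-\nu/\alpha})$. A van der Waals chain is therefore learned in time $\widetilde O(\epsilon^{-7/6})$. Ref. [2] attains the same exponent for this chain using entangling control.

## IV. Trade-off between total evolution time and quantum control

A protocol has *single-qubit control* if it is a classically adaptive sequence of experiments of the following kind. Each experiment prepares any state of the system and of idle ancillas. It then alternates forward evolutions of arbitrary durations with products of single-qubit unitaries on the system. It ends with any joint measurement. The number and speed of the gates are unrestricted.

**Result 2** (informal version of Theorem 2). *With single-qubit control, learning Hamiltonians of degeneracy $d$ on $\mathrm{poly}(d)$ qubits requires $T=\Omega(d/\epsilon)$. For small $\epsilon$, learning Hamiltonians with $M$ terms requires $T=\Omega(M^{0.58}/\epsilon)$.*

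Thus Result 1 is optimal in this model up to logarithmic factors. The trade-offs of [3, 14] limit the number of controls, whereas this one limits their type. For unrestricted control, the $\ell_2$ lower bound of Shin and Tong [9] gives an exponent of $M$ below $1/2$ when converted to $\ell_\infty$ error.

## V. Outlook

Degeneracy determines the worst-case evolution time of ansatz-free learning with single-qubit control, up to logarithms. When $d$ is comparable to $M$, our protocol only matches the $\widetilde O(M/\epsilon)$ bound of [5, 6]. The optimal exponent of $M$ under single-qubit control lies between $7/12$ and $1$, and remains open. Our pulses also become faster as $\epsilon$ decreases, and it would be useful to combine the protocol with the slower control of [7, 9].

## References

1. H.-Y. Huang, Y. Tong, D. Fang, Y. Su, arXiv:2210.03030.
2. A. Bakshi, A. Liu, A. Moitra, E. Tang, arXiv:2405.00082.
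3. H.-Y. Hu, M. Ma, W. Gong, Q. Ye, Y. Tong, S. T. Flammia, S. F. Yelin, arXiv:2502.11900.
4. A. Zhao, arXiv:2410.21635.
5. S. D. Sinha, Y. Tong, arXiv:2509.07937.
6. A. Abbas, N. Cerrato, F. Escudero Gutiérrez, D. Grinko, F. A. Mele, P. Sinha, arXiv:2509.09813.
7. M. Shin, J. Lee, C. Oh, arXiv:2604.27838.
8. T. Zhou, W. Gong, arXiv:2606.19486.
9. M. Shin, Y. Tong, arXiv:2609.26596.
10. L. G. Valiant, V. V. Vazirani, Theor. Comput. Sci. 47, 85 (1986).
11. W. Yu, J. Sun, Z. Han, X. Yuan, arXiv:2201.00190; S. Arunachalam, A. Dutt, F. Escudero Gutiérrez, arXiv:2411.00082.
12. N. Romanov et al., *Learning arbitrary Lindbladians with quantum error correction*, preprint (2026).
13. S. Kimmel, G. H. Low, T. J. Yoder, Phys. Rev. A 92, 062315 (2015).
14. A. Dutkiewicz, T. E. O'Brien, T. Schuster, Quantum 8, 1537 (2024).
15. M. T. P. Nguyen, M. Rimbach-Russ, S. Bosco, arXiv:2508.08213.
16. P. Wocjan, M. Rötteler, D. Janzing, T. Beth, Quantum Inf. Comput. 2, 133 (2002).
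17. M. Zhandry, *How to record quantum queries, and applications to quantum indifferentiability*, CRYPTO 2019.

## Appendix A: Notations

We write $\tau$ for the normalized trace, $\|X\|_2=\tau(X^\dagger X)^{1/2}$, and $\|X\|$ for the operator norm. Pauli strings modulo phases are identified with $\mathbb F_2^{2n}$. The strings commuting with all of $G$ form the subgroup $G^\perp$.

Put $w_Q=\min(1,\mu_Q^2/\epsilon^2)$. For a string $P$ and a set of qubits $\Omega$, define

$$\lambda_G(P,\Omega)=\sum_{Q\in G\setminus\{P\},\ \operatorname{supp}Q\cap\Omega\ne\emptyset}w_Q .$$

**Reshaping.** Let $\Lambda\ge\|H\|$ be known. For $M$ terms one can take $\Lambda=M$. A run of $H_G$ for time $t$ applies $r=\lceil4\Lambda^2t^2/\zeta\rceil$ steps $Qe^{-iHt/r}Q$, with independent uniform $Q\in G^\perp$. The bound $\Lambda$ affects only the pulse rate.

**Errors.** We allow two kinds of error, independently in each run.

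- Preparation and measurement may suffer error channels whose diamond distances from the identity sum to at most $\zeta$.
- Random Pauli faults may occur before, between and after the steps. Given $t$, they are independent of the input and the pulses, and they hit each qubit with probability at most $\zeta/k$. They may be correlated with one another.

## Appendix B: Main results and proof ideas

**Theorem 1.** *Let $n\ge2$ and $\epsilon,\delta\in(0,1/2]$, and allow the errors of Appendix A.*

*(a) Given $d\ge d_\epsilon(H)$, Algorithm 3 outputs $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le\epsilon$ with probability at least $1-\delta$. Its total evolution time is*

$$T=O\!\left(\frac{d\,\log n\,\log(nd)\,\log(nd/\delta)}{\epsilon}\right).$$

*Each run lasts at most $3/\epsilon$, and post-processing takes time $\mathrm{poly}(n,d,\log\frac1{\epsilon\delta})$.*

*(b) Suppose $H$ has at most $M$ terms, all large. A protocol that is given $M$ instead of $d$, and uses the same operations, reaches this accuracy and stops within time $O(d_\epsilon(H)\log^3(nM/\delta)/\epsilon)$, with probability at least $1-\delta$.*

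**Theorem 2.** *Consider protocols with single-qubit control that achieve $\ell_\infty$ error $\epsilon$ with probability at least $2/3$ and never exceed total time $T$.*

*(a) Let $d\ge32$ and $\epsilon\le1/3$. For some $n=O(d^5\log^2d)$, learning all $n$-qubit Hamiltonians with $d_\epsilon(H)\le d$ requires $T\ge d/(336\epsilon)$. This holds even if all terms are promised to be large.*

*(b) Let $M$ be sufficiently large and $\epsilon\le M^{-3/2}$. Learning all Hamiltonians with at most $M$ terms requires $T=\Omega\big(M^{7/12}(\log M)^{-1/12}/\epsilon\big)$.*

**The main ideas.** For Theorem 1, a term with few unlearned neighbors is reported accurately in a $\Theta(1/B)$ fraction of the trials. Any fixed string is reported inaccurately in a much smaller fraction. Taking medians therefore removes false candidates.

For Theorem 2, we hide random global terms behind known local blocks. A global term builds up amplitude coherently only between times at which the blocks have undergone almost the same unitary. Single-qubit gates can arrange this for only an $O(1/d)$ fraction of the pairs of times.

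## Appendix C: Hamiltonian structure learning

### 1. A subgroup that avoids the learned terms

The following construction is a randomized form of Varshamov's greedy construction of linear codes. See [15] for the relation between codes and decoupling groups.

**Lemma 3.** *Let $\mathcal K$ be a set of nonidentity strings, at most $5d$ of which act on any qubit. One can efficiently sample a subgroup $G$, disjoint from $\mathcal K$, such that for all distinct nonidentity $P,Q\notin\mathcal K$,*

$$\frac1{2B}\le\Pr[P\in G]\le\frac2B,\qquad \Pr[P,Q\in G]\le\frac4{B^2}.$$

*Proof.* We take $G=\ker A$ for a linear map $A:\mathbb F_2^{2n}\to\mathbb F_2^{\log_2B}$. Say that a nonzero vector *ends at* its last nonzero coordinate. At most $5d$ members of $\mathcal K$ end at any coordinate.

Choose $Ae_1,Ae_2,\dots$ in order. Choose $Ae_j$ uniformly among the values that give $AR\ne0$ for every $R\in\mathcal K$ ending at $j$. Each such $R$ forbids one value, so at least $B/2$ values remain. By construction $G\cap\mathcal K=\emptyset$.

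If a vector $x$ ends at $j$, then $\Pr[Ax=0\mid Ae_1,\dots,Ae_{j-1}]\le2/B$. This proves the first upper bound, for every nonzero vector. The span of $P$ and $Q$ has a basis whose two vectors end at different coordinates. Applying the conditional bound twice proves the second upper bound.

For the lower bound, let $P$ end at $j$. We have $P\in G$ exactly when $Ae_j=A(P+e_j)$. This value is forbidden only if $A(P+R)=0$ for some $R\in\mathcal K$ ending at $j$. Each such $P+R$ is nonzero, so the value is forbidden with probability at most $10d/B\le1/2$. Otherwise it is chosen with conditional probability at least $1/B$. ∎

### 2. Dynamics of an isolated string

**Lemma 4.** *Let $P\in G$ have support $\Omega$, with $1\le|\Omega|\le k$ and $\lambda_G(P,\Omega)\le\zeta^2$. Consider a run of $H_G$ for a fixed time $t\le3/\epsilon$. The joint law of its input and outcome is within total variation distance $6\zeta$ of an ideal law. In the ideal law, the data on $\Omega$ come from $e^{-i\mu_PPt}$ and are independent of the data outside $\Omega$.*

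*Proof.* We have $\mathbb E_{Q\in G^\perp}QHQ=H_G$, and hence $\|H_G\|\le\Lambda$. By Taylor's theorem, one averaged step and the evolution under $H_G$ for time $t/r$ each differ from $\rho\mapsto\rho-i(t/r)[H_G,\rho]$ by at most $2\Lambda^2t^2/r^2$ in diamond norm. Replacing all steps by exact evolutions under $H_G$ therefore costs at most $\zeta$. Removing the SPAM errors costs at most $\zeta$, and so does deleting the faults on $\Omega$.

Write $H_G=\mu_PP+H_{\rm out}+H'$, where $H_{\rm out}$ consists of the terms disjoint from $\Omega$. Every term $Q$ of $H'$ has $w_Q<1$. Thus $\|H'\|_2^2=\epsilon^2\lambda_G(P,\Omega)\le\zeta^2\epsilon^2$.

Fix the remaining faults, and let $U$ and $U'$ be the resulting unitaries with and without $H'$. Duhamel's formula gives $\|U-U'\|_2\le t\|H'\|_2\le3\zeta$. The input $|x\rangle$ is uniform over an orthonormal basis. Replacing $U$ by $U'$ therefore changes the joint law by at most

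$$\mathbb E_x\big\|(U-U')|x\rangle\big\|\le\|U-U'\|_2\le3\zeta .$$

Finally, $U'$ is the tensor product of $e^{-i\mu_PPt}$ on $\Omega$ and a unitary outside $\Omega$. The first factor does not depend on the faults, so independence survives averaging over them. ∎

### 3. Recovering the string

**Lemma 5.** *If $P\in G$ is large and $\lambda_G(P,\operatorname{supp}P)\le\zeta^2$, then Algorithm 1 returns $P$ with probability at least $0.9$, conditional on $G$.*

*Proof.* By Hoeffding's inequality, $\Theta(\log n)$ runs put all $O(n^2)$ flip and disagreement frequencies within $0.02$ of their means, with probability at least $0.9$. By Lemma 4, they are then within $0.026$ of their ideal values.

Fix a basis $a$, and let $F_a=\{j:P_j\notin\{I,a\}\}$. In the ideal law, all qubits of $F_a$ flip with probability $\sin^2(\mu_Pt)$, and otherwise none does. The remaining qubits of $\operatorname{supp}P$ never flip. Since $|\mu_P|>\epsilon$, averaging over $t\in[0,1/\epsilon]$ gives

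$$\mathbb E\sin^2(\mu_Pt)\ge\tfrac12\big(1-\tfrac12\big)=\tfrac14,\qquad \mathbb E\sin^2(\mu_Pt)\cos^2(\mu_Pt)\ge\tfrac18\big(1-\tfrac14\big)=\tfrac3{32}.\tag{1}$$

Let $i\in\operatorname{supp}P$. Its ideal flip rate is zero in basis $P_i$ and at least $1/4$ in the other two. Step 4 therefore finds $c=P_i$.

Now let $a\ne P_i$, so that $i\in F_a$. A qubit of $F_a$ never disagrees with $i$ in the ideal law. The flip of any other qubit is independent of that of $i$, given $t$. It thus disagrees with probability at least $\min(\sin^2\mu_Pt,\cos^2\mu_Pt)$, whose mean is at least $3/32$ by (1).

Since $0.026<1/20<3/32-0.026$, we get $F_a(i)=F_a$. It follows that $C^{(i)}=P$ for every $i\in\operatorname{supp}P$, and $P$ passes step 5. ∎

## Appendix D: Hamiltonian coefficient learning

Call a report $(C,\hat\mu_C)$ *accurate* if $|\hat\mu_C-\mu_C|\le\epsilon/4$. The next lemma requires isolation at only one qubit of $C$. This lets us control false candidates, about whose neighborhoods we assume nothing.

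**Lemma 6.** *Fix $G$ and the output of Algorithm 1. If a candidate $C$ satisfies $\lambda_G(C,\{i(C)\})\le\zeta^2$, then its report is accurate with probability at least $399/400$.*

*Proof.* The candidates have disjoint supports. Hence every element of $G'$ that overlaps $C$ contains $C$ as a factor and acts on $i(C)$. Since $G'\subseteq G$,

$$\lambda_{G'}(C,\operatorname{supp}C)\le\lambda_G(C,\{i(C)\})\le\zeta^2 .$$

Also $2^{L-1}\le3/\epsilon$, so Lemma 4 applies to every run.

Write $\mu=\mu_C$. Then

$$e^{i\mu Ct}\sigma_Ce^{-i\mu Ct}=\cos(2\mu t)\,\sigma_C+\sin(2\mu t)\,iC\sigma_C .$$

At level $l$, the ideal means of $x$ and $y$ are therefore $\cos(2^l\mu)$ and $\sin(2^l\mu)$. The true means differ from these by at most $12\zeta$. By Hoeffding's inequality, all averages lie within $1/3$ of their means except with probability

$$\sum_{l=0}^L4e^{-(L-l+9)}<\frac1{400}.$$

On this event, $|x+iy-e^{i2^l\mu}|\le\sqrt2\,(1/3+12\zeta)<1/2$. So each argument is correct to within $\pi/6$.

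Before level $l$, the estimate has error at most $2^{-l}\pi/3$. This holds for $l=0$ because $|\mu|\le1$. If it holds at level $l$, one solution of the congruence lies within $2^{-l}\pi/6$ of $\mu$, and hence within $2^{-l}\pi/2$ of the current estimate. The solutions are spaced by $2^{-l}\cdot2\pi$, so this one is selected, which continues the induction. The final error is at most $2^{-L}\pi/6\le\epsilon/4$. ∎

Algorithm 2 takes evolution time $\sum_l18(L-l+9)2^l=O(1/\epsilon)$.

## Appendix E: Total evolution time complexity

### 1. Consequences of degeneracy

Assume $d\ge d_\epsilon(H)$. The large terms on one qubit overlap pairwise, so (D1) allows at most $d$ of them. Together with (D2), this gives three facts:

- There are at most $nd$ large terms.
- The terms on any one qubit satisfy $\sum_Qw_Q\le2d$.
- At most $5d$ terms on any one qubit have $|\mu_Q|>\epsilon/2$.

Let $\mathcal U$ be the set of large terms outside $\mathcal K$. Call $P\in\mathcal U$ *exposed* if it overlaps at most $4d$ other members of $\mathcal U$. Deleting members one at a time using (D1) shows that $\mathcal U$ has at most $d|\mathcal U|$ overlapping pairs. The average degree is thus at most $2d$, and at least half of $\mathcal U$ is exposed.

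### 2. One trial

**Lemma 7.** *Suppose at most $5d$ members of $\mathcal K$ act on any qubit. In one trial:*

*(i) If the terms on every qubit satisfy $\sum_Qw_Q\le5d$, any fixed string is reported inaccurately with probability at most $1/(100B)$.*

*(ii) If $d\ge d_\epsilon(H)$, any exposed term is reported accurately with probability at least $1/(4B)$.*

*Proof.* Fix a nonidentity $P\notin\mathcal K$ and a set $\Omega$. Suppose the terms outside $\mathcal K\cup\{P\}$ that meet $\Omega$ have $\sum_Qw_Q\le5d$. Lemma 3 and Markov's inequality give

$$\Pr\big[P\in G,\ \lambda_G(P,\Omega)>\zeta^2\big]\le\frac{20d}{\zeta^2B^2}\le\frac1{200B}.\tag{2}$$

For (i), note that only strings in $G$ are reported. Apply (2) with $\Omega=\{i(P)\}$, and then Lemma 6. The probability of an inaccurate report is at most

$$\frac1{200B}+\frac2B\cdot\frac1{400}=\frac1{100B}.$$

For (ii), inequality (2) applies with $\Omega=\operatorname{supp}P$, because large terms contribute at most $4d$ and small terms at most $d$. Also $\lambda_G(P,\{i(P)\})\le\lambda_G(P,\Omega)$. By Lemmas 3, 5 and 6, the probability of an accurate report is at least

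$$\Big(\frac1{2B}-\frac1{200B}\Big)\cdot0.9\cdot\frac{399}{400}\ge\frac1{4B}.\qquad∎$$

### 3. Proof of Theorem 1(a)

Fix a round and condition on its initial list $\mathcal K$. Let $p_C$ be the probability that a trial reports $C$ inaccurately. A trial reports at most $n$ strings, so $\sum_Cp_C\le n$. By Lemma 7(i), the probability that some string receives at least $v$ inaccurate reports is at most

$$\sum_C\binom{16Bv}{v}p_C^{\,v}\le(16eB)^v\,n\,(100B)^{1-v}\le100nB\,2^{-v}.\tag{3}$$

By Lemma 7(ii) and the Chernoff bound, an exposed term receives fewer than $2v$ accurate reports with probability at most $e^{-v/2}$. Taking $v=\Theta(\log(nd/\delta))$ excludes both failures, for all terms and all rounds, with probability at least $1-\delta$.

On this event every computed median is accurate. Every accepted string therefore has $|\mu_C|>\epsilon/2$, so the algorithm never aborts. Every exposed term has a median of modulus above $3\epsilon/4$ and is accepted.

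Thus $|\mathcal U|$ at least halves in each round, and $\mathcal U$ is empty at the end. The stored estimates have error at most $\epsilon/4$, and all other coefficients have modulus at most $\epsilon$. The evolution time was computed in Section II D. Post-processing consists of linear algebra over $\mathbb F_2$, pairwise frequency counts, phase updates and medians. ∎

### 4. Proof of Theorem 1(b)

For $d=1,2,4,\dots$, run Algorithm 3 with failure parameter $\delta'=\delta/(2\log_2M+4)$. If it does not abort, apply the following test to $\mathcal K$. Stop when the test passes.

Draw $G$ by Lemma 3, and draw $j$ uniformly from $\{1,\dots,\lceil\log_2M\rceil+1\}$. Intersect $G$ with the kernels of $j$ independent uniform linear functionals. Perform step 2 of Algorithm 1 for this subgroup, with $\Theta(\log(nM/\delta'))$ runs per basis. Repeat all this $\Theta(B\log(2M)\log(1/\delta'))$ times. The test passes if no flip frequency exceeds $1/8$.

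If $\mathcal K$ contains every term, the reshaped Hamiltonian is zero and each flip probability is at most $3\zeta$. The test then passes with probability at least $1-\delta'$.

Otherwise, $G$ contains some number $u\ge1$ of terms with probability at least $1/(2B)$. One value of $j$ satisfies $2u\le2^j<4u$. For this $j$, pairwise independence shows that exactly one term survives with probability at least $u2^{-j}(1-u2^{-j})\ge1/8$, as in [10]. By (1) and Lemma 4, some flip probability is then at least $1/4-6\zeta$. So the test rejects with probability at least $1-\delta'$.

It remains to check accuracy when the guess $d$ is too small. If some qubit carries more than $5d$ terms, then $\mathcal K$ misses a term and the test rejects. If not, Lemma 7(i) and (3) still apply, so all stored estimates are accurate.

The first guess with $d\ge d_\epsilon(H)$ succeeds by part (a), and is reached within $\log_2M+2$ guesses. A union bound and a geometric sum of the costs finish the proof. ∎

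## Appendix F: Proof for the trade-off

### 1. The hard instances

Let $q=2^{b-1}\ge16$. On a block of $b$ qubits, define

$$h=\sum_{\emptyset\ne S\subseteq[b],\ |S|\text{ even}}Z_S=q\Gamma-I,\qquad \Gamma=|0^b\rangle\langle0^b|+|1^b\rangle\langle1^b| .$$

Then $\|h\|\le q$, $\|h\|_2^2=q-1$ and $\tau(\Gamma)=1/q$. Let $H_0$ be the sum of $m=\lceil2q^5\ln q\rceil$ copies of $h$ on disjoint blocks, so that $n=mb$. For $q\le g\le mq$, take

$$H=H_0+3\epsilon\sum_{a=1}^gP_a,$$

where the $P_a$ are independent and uniform over all $4^n$ strings.

With probability at least $1-g(g+mq)4^{-n}\ge0.99$, the $P_a$ are distinct, differ from $I$, and are not terms of $H_0$. Call these draws *valid*. We will prove the following.

**Proposition 8.** *If $3\epsilon\le(q/g)^{3/2}$, then learning all valid instances with single-qubit control requires $T\ge\sqrt{gq}/(84\epsilon)$.*

### 2. The controlled blocks rarely return

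Fix any sequence of single-qubit gates, and let $U_0(s,s')$ be the propagator of $H_0$ with these gates. Put $\ell=q^{-2}$. The next lemma is a continuous-time version of the fact that decoupling requires many distinct control frames [16].

**Lemma 9.** *For every interval $J$ of length at most $\ell$,*

$$\iint_{J\times J}|\tau(U_0(s,s'))|\,ds\,ds'\le\frac{8\ell^2}q .$$

*Proof.* The propagator $U_0$ is a tensor product over blocks. Let $U$ be the factor on one block, and set $\xi=q^{-5/2}$. Fix $s'\in J$ and define

$$E=\{s\in J:\ |\tau(U(s,s'))|\ge1-\xi^2/2\}.$$

We first show that $E$ has measure at most $7\ell/q$. Distances below are in $\|\cdot\|_2$.

For $s\in E$, the unitary $U(s,s')$ is within $\xi$ of a phase. The propagator between any two times of $E$ is therefore within $2\xi$ of a phase.

Fix $s_1<s_2$ in $E$. For $s\in[s_1,s_2]$, write $U(s,s_1)=V_sW_s$, where $V_s$ is the product of the gates applied since $s_1$. Then $\dot W_s=-iV_s^\dagger hV_sW_s$. With $\bar h=\int_{s_1}^{s_2}V_s^\dagger hV_s\,ds$, integration gives

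$$\|W_s-I\|_2\le\sqrt q\,\ell=q^{-3/2},\qquad \|W_{s_2}-I+i\bar h\|_2\le q\ell\cdot q^{-3/2}=\xi .$$

For $s\in E\cap[s_1,s_2]$, it follows that $V_s$ is within $2\xi+q^{-3/2}\le\theta:=2q^{-3/2}$ of a phase. Moreover, $V_{s_2}$ is within $3\xi$ of a phase times $I+i\bar h$.

Since $V_{s_2}$ is a product of single-qubit unitaries, the squared moduli of its Pauli coefficients form a product distribution. In this distribution $\Pr[\text{weight}\ge1]\le\theta^2$. Conditioning on the first nonidentity factor gives $\Pr[\text{weight}\ge2]\le\theta^4$. So the part of $V_{s_2}$ of weight at least two has norm at most $\theta^2\le\xi$.

Conjugation by single-qubit unitaries preserves supports, so $\bar h$ has only components of weight at least two. Therefore $\|\bar h\|_2\le4\xi$, and

$$\tau(h\bar h)\le4\sqrt q\,\xi=4\ell.\tag{4}$$

On the other hand, for every $s$,

$$\tau(hV_s^\dagger hV_s)=q^2\tau(\Gamma V_s^\dagger\Gamma V_s)-1\ge-1 .$$

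For $s\in E\cap[s_1,s_2]$ we also have $\|V_s^\dagger hV_s-h\|_2\le2q\theta=4/\sqrt q$, so the same trace is at least $q-5$. Integrating over $[s_1,s_2]$ and using (4) gives

$$(q-4)\,\big|E\cap[s_1,s_2]\big|\le5\ell .$$

Since $s_1,s_2\in E$ were arbitrary, $|E|\le7\ell/q$.

Outside $E$ we have $|\tau(U(s,s'))|^m\le e^{-m\xi^2/2}\le1/q$. Hence $\iint|\tau(U)|^m\le8\ell^2/q$ for each block. Writing $U^{(1)},\dots,U^{(m)}$ for the block propagators, the arithmetic–geometric mean inequality gives

$$|\tau(U_0)|=\prod_j|\tau(U^{(j)})|\le\frac1m\sum_j|\tau(U^{(j)})|^m .$$

Integrating proves the lemma. ∎

### 3. A progress measure

We purify the random terms, following Zhandry's recording method [17]. For each $a$, introduce a register that starts in $|u\rangle=2^{-n}\sum_P|P\rangle$. Define

$$\mathsf P_a=\sum_PP\otimes|P\rangle\langle P|_a,\qquad \Pi_a=|u\rangle\langle u|_a,\qquad \mathsf N=\sum_a(I-\Pi_a).$$

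Run the protocol with the Hamiltonian $H_0+3\epsilon\sum_a\mathsf P_a$. Measuring the registers at the end reproduces the joint law of the $P_a$ and the transcript. Initially $\langle\mathsf N\rangle=0$. The protocol's own operations leave $\langle\mathsf N\rangle$ unchanged on average over outcomes, because they do not act on these registers.

**Success forces $\langle\mathsf N\rangle\ge g/2$.** Let $\hat S$ consist of the strings, other than terms of $H_0$, whose estimates exceed $\epsilon$. Truncate it to $g$ elements if necessary. Then $\Pr[P_a\in\hat S]\ge0.99\cdot2/3=0.66$.

Let $E_a$ be the projector onto this event, acting on the transcript and register $a$. Since $\|E_a\Pi_a\|\le\sqrt g\,2^{-n}\le0.1$, the triangle inequality gives

$$\sqrt{0.66}\le\langle E_a\rangle^{1/2}\le0.1+\langle I-\Pi_a\rangle^{1/2}.$$

Thus $\langle I-\Pi_a\rangle\ge1/2$ for every $a$.

**Basic estimates.** Let $\tau_{\rm sys}$ be the normalized partial trace over the system. For any operator $Y$ that does not act on register $a$, Pauli averaging and orthogonality give

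$$\Pi_a\mathsf P_aY\mathsf P_a\Pi_a=\tau_{\rm sys}(Y)\,\Pi_a,\qquad \tau_{\rm sys}(\mathsf P_a\Pi_a\mathsf P_a)=4^{-n}I.\tag{5}$$

Let $X$ be a unitary on the system and $a'\ne a$. Applying (5) to register $a'$ with $Y=X^\dagger\mathsf P_a\Pi_a\mathsf P_aX$ gives

$$\|\Pi_a\mathsf P_aX\mathsf P_{a'}\Pi_{a'}\|=2^{-n}.\tag{6}$$

If $\rho=\rho_{\rm sys}\otimes\rho_{\rm reg}$, then Cauchy–Schwarz, the bound $\rho_{\rm sys}\le I$ and (5) give

$$|\operatorname{tr}(\rho\,\mathsf P_a\Pi_a)|^2\le\operatorname{tr}(\rho\,\mathsf P_a\Pi_a\mathsf P_a)\le2^{-n}.\tag{7}$$

### 4. Proof of Proposition 8

Condition on the transcript before an experiment, including the protocol's random choices. This fixes the experiment's gates and duration. Consider an interval of length $t\le\ell$ within it, and measure time from the start of that interval.

Pass to the interaction picture of $U_0(s)=U_0(s,0)$, which commutes with $\mathsf N$. Let $\rho_s$ be the state of the system and the registers in this picture, and put

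$$\mathsf c(s)=\sum_aU_0(s)^\dagger\,\mathsf P_a\Pi_a\,U_0(s),\qquad \mathsf C=\int_0^t\mathsf c(s)\,ds .$$

The equation of motion gives

$$\frac{d}{ds}\langle\mathsf N\rangle=-3i\epsilon\operatorname{tr}\!\big[\rho_s(\mathsf c(s)-\mathsf c(s)^\dagger)\big],\qquad \|\rho_s-\rho_0\|_1\le6\epsilon gs .$$

Since $\|\mathsf c(s)\|\le g$, the change over the interval satisfies

$$|\Delta\langle\mathsf N\rangle|\le6\epsilon|\operatorname{tr}(\rho_0\mathsf C)|+18\epsilon^2g^2t^2\le6\epsilon|\operatorname{tr}(\rho_0\mathsf C)|+6\epsilon t\sqrt{g/q}.\tag{8}$$

The last step uses $t\le q^{-2}$ and $3\epsilon\le(q/g)^{3/2}$. We bound the first term in two cases, using $gq\le m^2\le2^n$.

*Experiments of length at least $\ell$.* Divide the experiment into intervals with $\ell/2\le t\le\ell$. Expand $\mathsf C^\dagger\mathsf C$ over pairs $a,a'$. By (5) and Lemma 9, each diagonal term has norm at most $8\ell^2/q$. By (6), each other term has norm at most $\ell^22^{-n}$. Hence

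$$\|\mathsf C\|^2\le\frac{8g\ell^2}q+g^2\ell^22^{-n}\le\frac{9g\ell^2}q ,$$

so $\|\mathsf C\|\le6t\sqrt{g/q}$.

*Shorter experiments.* Treat the whole experiment as one interval. Its input is freshly prepared, so $\rho_0$ is a product of a system state and a register state. The same holds for $U_0(s)\rho_0U_0(s)^\dagger$. By (7),

$$|\operatorname{tr}(\rho_0\mathsf C)|\le tg\,2^{-n/2}\le t\sqrt{g/q}.$$

In both cases (8) is at most $42\epsilon t\sqrt{g/q}$. Summing over intervals and averaging over transcripts yields

$$g/2\le\langle\mathsf N\rangle\le42\,\epsilon T\sqrt{g/q},$$

which proves the proposition. ∎

### 5. Proof of Theorem 2

All terms of a valid instance are large. A block term overlaps at most $q-1+g$ terms, and a set with no block term has at most $g$ members. Hence $d_\epsilon(H)\le q+g$.

For (a), let $g=q$ be the largest power of two not exceeding $d/2$. Then $q\ge16$, $q>d/4$ and $n=O(d^5\log^2d)$. Proposition 8 applies whenever $\epsilon\le1/3$ and gives $T\ge d/(336\epsilon)$.

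For (b), take $g=mq$, where $q$ is the largest power of two with $2mq\le M$. Valid instances then have at most $M$ terms. Moreover $g=\Theta(M)$ and $q=\Theta((M/\log M)^{1/6})$. Since $m\le M/32$, the assumption $\epsilon\le M^{-3/2}$ implies $3\epsilon\le m^{-3/2}=(q/g)^{3/2}$. Proposition 8 gives

$$T\ge\frac{\sqrt{gq}}{84\epsilon}=\Omega\!\left(\frac{M^{7/12}}{\epsilon\,(\log M)^{1/12}}\right).\qquad∎$$
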